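# Near-Optimal Convex Bounds on Softmax Attention

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex verifiers for transformers must relax softmax attention, and no relaxation of it is tighter than the convex hull of its graph. This paper studies how closely that hull can be approached. For one row of attention, with scores, values and all outputs treated jointly, we construct a linear program that matches the hull up to a fraction $\delta$ of the hull's own gap, at every input and in every output direction. Its size is linear in the number of tokens and polynomial in $1/\delta$ and the width of the score intervals. A power of $1/\delta$ is necessary, even for one softmax output and even with second-order and exponential cones. For a whole head with score intervals of bounded width, a semidefinite relaxation has a gap within a constant factor of optimal, and any factor below $\pi/2$ is NP-hard to achieve. If the query is perturbed, every constant factor is NP-hard.

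## 1 INTRODUCTION

Softmax attention couples all tokens through one normalizing sum and then multiplies the resulting probabilities by the values. Both steps are nonconvex. Wei et al. (2023) gave convex lower bounds and concave upper bounds on a single softmax output over a box, improving on the linear bounds used before. They left open the search for stronger lower bounds and for tight bounds on the bilinear parts of attention. Behind both lies one question: how close can a tractable relaxation come to the best convex relaxation?

The main contribution of this paper is to show that for a row of attention it can come arbitrarily close, at a cost linear in the context length. Let $F(\xi)$ collect the probabilities and their products with the values at an input $\xi$. For an output direction $c$, let $L^*_c$ and $U^*_c$ be the convex and concave envelopes of $c\cdot F$. Their largest difference $W(c)$ is the gap that no convex relaxation can avoid. In Section 3 we construct a single linear program (LP) whose bounds satisfy

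$$
L^*_c-\delta W(c)\;\le\; L_c\;\le\; L^*_c\;\le\; c\cdot F\;\le\; U^*_c\;\le\; U_c\;\le\; U^*_c+\delta W(c) \tag{1}
$$

for all $c$ and at all inputs. For $K$ tokens, $d$-dimensional values in boxes, and score intervals of width at most $D\ge1$, its size is $O(Kd\,(D/\delta)^5)$. Since the error is relative to $W(c)$, the guarantee remains informative for small perturbations, saturated probabilities, and directions in which outputs nearly cancel.

Section 4 treats a whole head, Section 5 extracts linear bounds, and Section 6 proves limits. In terms of the ratio of a relaxation's gap to $W(c)$, the results are as follows.

| Block | Achieved | Impossible |
|---|---|---|
| One row | $1+2\delta$, by a linear-size LP | LP size polynomial in $K$ and $\log(1/\delta)$ for (1) |
| All rows, shared values, score widths $\le\Delta$ | $1+2\delta+0.9(1+e^{\Delta})$ | ratio below $\pi/2$, unless P = NP |
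| One row, perturbed query | | any constant ratio, unless P = NP |

The results are theoretical. The constants are explicit but large, and the constructions use exact real arithmetic.

### 1.1 Related Work

Shi et al. (2020) and Bonaert et al. (2021) bound softmax by composing linear bounds, and Wei et al. (2023) by composing nonlinear ones. Rezazadeh and Gholami Davoodi (2026) optimize $c\cdot\mathrm{softmax}(x)$ exactly over a box, which gives the best *constant* bounds. They name score–value coupling as a next step. Input-dependent bounds require adding a linear term in $x$, a problem that Berrada et al. (2021) solve by enumerating $3^K$ cases. Ataei (2026a,b) shows that moment relaxations of attention have an error of second order in the perturbation radius, and proves hardness of certification when queries and keys vary together. Raikova (2026) studies a different hull, in which the input is fixed and the head varies. To our knowledge, no polynomial-size relaxation was known to approximate the joint hull of softmax in the sense of (1).

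For single neurons, the hull is known for ReLU (Anderson et al., 2020) and for convex and S-shaped activations (Carrasco and Muñoz, 2024).

Several of our tools are classical: rounding a sum for dynamic programming (Ibarra and Kim, 1975), gridding the denominator of a logit model (Feldman and Topaloglu, 2015), and turning a computation on a tree into an LP (Martin et al., 1990; Bienstock and Muñoz, 2018). Used directly, they give errors proportional to the size of the coefficients, which can be arbitrarily larger than $W(c)$. The new ingredients are Lemmas 1 and 2, which bound these errors by $W(c)$ with constants independent of $K$. Section 4 uses Grothendieck's inequality in the manner of Alon and Naor (2006). The size lower bound embeds a hard polytope in a subset-sum problem, as Pokutta and Van Vyve (2013) did for knapsack.

## 2 PRELIMINARIES

Token $j=1,\dots,K$, with $K\ge2$, has a state $\xi_j$ in a nonempty polytope $\mathcal X_j$. Its score $x_j$ is an affine function of $\xi_j$ with range $[l_j,u_j]$. Let $\mathcal X=\prod_j\mathcal X_j$, and let $N\ge K$ be the number of variables and constraints describing $\mathcal X$. Put

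$$
D=\max\{1,\max_j(u_j-l_j)\},\qquad Z(\xi)=\sum_je^{x_j},\qquad p_j=\frac{e^{x_j}}{Z(\xi)}.
$$

An *attention row* is the map

$$
F(\xi)=(p_j,\;p_j\xi_j)_{j=1}^K=\frac{\Psi(\xi)}{Z(\xi)},\qquad \Psi(\xi)=(e^{x_j},\;e^{x_j}\xi_j)_{j=1}^K .
$$

If each value $v_j$ is affine in $\xi_j$, the attention output $\sum_jp_jv_j$ is linear in $F$. Three cases are of particular interest:

- $\xi_j=x_j$, which gives softmax over a box.
- $\xi_j=(x_j,v_j)$ in a box, which includes the product with the values.
- $\xi_j$ is a perturbed embedding and the query is fixed, which keeps the dependence between each score and its value.

### 2.1 Measures of Tightness

The following definitions apply to any continuous map $F$ on a polytope $\mathcal X$. A *relaxation* is a compact convex set $\mathcal R$ of pairs $(\xi,y)$, with $\xi\in\mathcal X$, that contains the graph of $F$. It gives the convex and concave bounds

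$$
L_c(\xi)=\min_{(\xi,y)\in\mathcal R}c\cdot y,\qquad U_c(\xi)=\max_{(\xi,y)\in\mathcal R}c\cdot y .
$$

Its *gap* in direction $c$ is $\max_\xi(U_c-L_c)$. The convex hull of the graph has bounds $L_c^*,U_c^*$ and gap $W(c)$.

We call $\mathcal R$ *$\delta$-optimal* if (1) holds for all $c$ and $\xi$. It has *ratio* $\alpha$ if its gap is at most $\alpha W(c)$ for all $c$. A $\delta$-optimal relaxation has ratio $1+2\delta$. Both properties are preserved by linear maps of the output. The *size* of an LP counts its variables and constraints, including auxiliary ones.

Write $\operatorname{osc}f=\max_{\mathcal X}f-\min_{\mathcal X}f$. Then

$$
W(c)=\min_{\ell\text{ affine}}\operatorname{osc}(c\cdot F-\ell). \tag{2}
$$

Indeed, the concave function $U_c^*-W(c)$ lies below the convex function $L_c^*$, so an affine $\ell$ lies between them, and $0\le c\cdot F-\ell\le W(c)$. Conversely, affine bounds on $c\cdot F$ also bound its envelopes.

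Suppose that $\xi^{10}$ and $\xi^{01}$ differ from $\xi^{00}$ in disjoint sets of coordinates, that $\xi^{11}$ makes both changes, and that all four lie in $\mathcal X$. Affine functions have zero mixed difference, so (2) gives

$$
\bigl|c\cdot\bigl(F(\xi^{11})-F(\xi^{10})-F(\xi^{01})+F(\xi^{00})\bigr)\bigr|\le2W(c). \tag{3}
$$

Bounding each output separately does not achieve any finite ratio. Take $x_1=x_2=0$ and $x_3\in[0,1]$, so that $p_1-p_2$ has $W=0$. Choose an input where the envelopes $L^*,U^*$ of $p_1$ differ. The vector $(U^*,L^*,1-U^*-L^*)$ satisfies the exact envelopes of all three outputs and sums to one, yet its first two entries differ.

## 3 BOUNDS FROM ROUNDED SUMMATION

### 3.1 Two Inequalities for the Gap

The first inequality controls the effect of moving all tokens slightly.

**Lemma 1.** *Let $f=c\cdot F-\ell$ with $\ell$ affine. For all $\xi,\chi\in\mathcal X$,*

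$$
|\nabla f(\xi)\cdot(\chi-\xi)|\le1400\,D\operatorname{osc}f .
$$

The second controls the effect of an inexact normalizer. Let $r_j=e^{u_j}-e^{l_j}$ be the *weight range* of token $j$. Number the tokens so that $r_1\ge r_2\ge\dots\ge r_K$, and put $\bar r=\sum_{j\ge2}r_j$.

**Lemma 2.** *Let $\xi,\xi^*\in\mathcal X$ have the same scores at tokens 1 and 2, and let $\xi^*$ have score $l_j$ at every token $j\ge3$. With $\rho=\min\{\bar r,Z(\xi)\}$,*

$$
\rho\,\bigl|c\cdot(F(\xi)-F(\xi^*))\bigr|\le224\,Z(\xi)\,W(c)\qquad\text{for all }c .
$$

Proofs are collected in Appendix A.

### 3.2 The Relaxation

Fix $\delta\in(0,1]$ and set $G=\lceil28000D/\delta\rceil$ and $\eta=D/G$. We approximate $F$ by a piecewise affine map whose hull has an exact small LP description. We then enlarge that hull to make it sound.

**Scores** Let $s_j=(x_j-l_j)/(u_j-l_j)$. Let $\zeta_j:[0,1]\to\mathcal X_j$ be the affine path from a point of score $l_j$ to a point of score $u_j$. If $l_j=u_j$, take $s_j=0$ and $\zeta_j$ constant. Cut $\mathcal X_j$ into slabs

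$$
\mathcal X_{jk}=\{\xi_j\in\mathcal X_j:\ k-1\le Gs_j\le k\},\qquad k=1,\dots,G,
$$

discarding empty ones. We call $k$ the *level* of the slab. For $\xi_j\in\mathcal X_{jk_j}$, define

$$
\xi_j'=\frac{G\xi_j+\zeta_j(k_j-Gs_j)}{G+1}\in\mathcal X_j. \tag{4}
$$

This is affine on the slab, and its score $x_j'=l_j+k_j(u_j-l_j)/(G+1)$ depends only on the level.

Define the reference point $\xi^*$ by $\xi_j^*=\zeta_j(k_j/(G+1))$ for $j=1,2$, and $\xi^*_j=\zeta_j(0)$ for $j\ge3$. Then

$$
Z(\xi')=Z(\xi^*)+S,\qquad S=\sum_{j\ge3}\bigl(e^{x_j'}-e^{l_j}\bigr).
$$

**Sum of Exponentials** We compute $S$ approximately on a perfect binary tree with between $K$ and $2K$ leaves. The leaf of token $j\ge3$ has value $e^{x_j'}-e^{l_j}$ and range $r_j$. The leaves of tokens 1 and 2, and all unused leaves, have value and range zero.

For an internal node $\nu$ at height $h\ge1$, let $r_\nu$ be the total range of its leaves. Put $\eta_\nu=\eta/h^2$, except that $\eta_\nu=\eta$ at the root. The node adds the values of its two children and rounds down to the grid

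$$
\bigl\{e^{-D}r_\nu\bigl((1+\eta_\nu)^i-1\bigr):\ i=0,1,2,\dots\bigr\}\cap[0,r_\nu]. \tag{5}
$$

Let $\hat S$ be the value at the root, and let $\hat Z=Z(\xi^*)+\hat S$.

**Reciprocal** Let $\Lambda$ be the Jacobian of $F$ at a fixed point $\xi^0\in\mathcal X$. For a level vector $k$ and $\xi\in\prod_j\mathcal X_{jk_j}$, define

$$
\tilde F(\xi,k)=F(\xi^*)+\frac{\Psi(\xi')-Z(\xi')F(\xi^*)}{\hat Z}+\Lambda(\xi-\xi'). \tag{6}
$$

Call $(k_1,k_2,\hat S)$ the *branch* of $k$. On a branch, $\xi^*$ and $\hat Z$ are constant. Hence (6) is there a sum of single-token terms, each affine on each slab.

**Attention Row** Let $\tilde{\mathcal H}$ be the convex hull of all points $(\xi,\tilde F(\xi,k))$. The safety margin must be proportional to $W(c)$ in every direction, and we take it from $\tilde{\mathcal H}$ itself:

$$
\mathcal R=\Bigl\{\bigl(\xi,\;y+\tfrac\delta2(y'-y'')\bigr):\ (\xi,y),\ (\chi,y'),\ (\chi,y'')\in\tilde{\mathcal H}\Bigr\}. \tag{7}
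$$

**Theorem 1.** *For every attention row and every $\delta\in(0,1]$, the set (7) is a $\delta$-optimal relaxation. It is described by an LP of size*

$$
O\bigl(N(D/\delta)^4+K(D/\delta)^5\bigr),
$$

*with an absolute implied constant.*

The error analysis uses only that each $\mathcal X_j$ is compact and convex. For Euclidean balls, the same construction gives a second-order cone program. It also extends to several rows or heads that read the same tokens.

**Corollary 1.** *Let $F_1,\dots,F_n$ be attention rows on the same $\mathcal X$, with score widths at most $D$ and hull gaps $W_1,\dots,W_n$. The joint map $(F_1,\dots,F_n)$ has an LP relaxation of size $N(2nD/\delta)^{O(n)}$ whose bounds in direction $(c_1,\dots,c_n)$ are everywhere within $\delta\sum_iW_i(c_i)$ of those of the joint hull.*

## 4 BOUNDS FROM SEMIDEFINITE RELAXATION

Now consider a head with any number $n$ of rows. Its inputs are scores $x_{ij}\in[l_{ij},u_{ij}]$, in intervals of width at most $\Delta$, and a value matrix $V\in\mathbb R^{K\times d}$ in a box. Its output is $(P,PV)$, where row $P_i$ is the softmax of $x_i$. The rows share $V$, and even their exact separate hulls can have ratio as large as $\sqrt n$ (Appendix A.8).

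**Probabilities** Write $e^{x_{ij}}=w_{ij}+\omega_{ij}$, where

$$
w_{ij}=\tfrac12(e^{u_{ij}}+e^{l_{ij}}),\qquad \omega_{ij}=\tfrac12(e^{u_{ij}}-e^{l_{ij}})\,a_{ij},\qquad a_{ij}\in[-1,1].
$$

Let $Z_i^0=\sum_jw_{ij}$ and $P_i^0=w_i/Z_i^0$. Then

$$
P_i-P_i^0=\theta_i(a)J_i(a),\qquad J_i(a)=\frac{\omega_i-P_i^0\sum_j\omega_{ij}}{Z_i^0},\qquad \theta_i(a)=\frac{Z_i^0}{Z_i^0+\sum_j\omega_{ij}}. \tag{8}
$$

The matrix $J(a)$ is linear in $a$, and $0<\theta_i\le\kappa:=(1+e^\Delta)/2$.

**Product** Write $V=V^0+V'(b)$, where $V^0$ is the center of the box and $V'$ scales $b\in[-1,1]^{Kd}$ by the half-widths. Let $\mathcal B$ be the linear map with $\mathcal B(ab^{\mathsf T})=J(a)V'(b)$. By (8),

$$
(P-P^0)(V-V^0)=\kappa\,\mathcal B(a'b^{\mathsf T}),\qquad a'_{ij}=\theta_ia_{ij}/\kappa\in[-1,1].
$$

Let $\mathcal M$ be the set of $nK\times Kd$ off-diagonal blocks of positive semidefinite matrices with unit diagonal. It contains $a'b^{\mathsf T}$. Let $\mathcal R_i$ be the relaxation of the $i$th softmax from Theorem 1. We keep $V$ in its box and replace $PV$ by $Y$, subject to

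$$
(x_i,P_i)\in\mathcal R_i,\qquad Y=PV^0+P^0(V-V^0)+\kappa\,\mathcal B(M),\qquad M\in\mathcal M. \tag{9}
$$

**Theorem 2.** *The semidefinite relaxation (9) has ratio $1+2\delta+K_{\mathrm G}(1+e^\Delta)/2$, where $K_{\mathrm G}<1.783$ is Grothendieck's constant. In particular, the ratio does not depend on $n$, $K$ or $d$.*

## 5 LINEARIZED BOUNDS

Bound-propagation methods need affine bounds, often with a chosen slope. For an attention row, nearly optimal offsets can be found without solving the full LP.

**Corollary 2.** *Given $c$ and a slope $a$, let $h^-$ and $h^+$ be the minimum and maximum of $c\cdot F(\xi)-a\cdot\xi$ on $\mathcal X$. One can compute $b^-,b^+$ with $|b^\pm-h^\pm|\le\delta(h^+-h^-)$ such that*

$$
a\cdot\xi+b^-\le c\cdot F(\xi)\le a\cdot\xi+b^+\qquad\text{on }\mathcal X .
$$

*The computation uses $O(KG^4)$ LPs over single slabs and $O(NG^5)$ further real operations, including exponentials.*

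For softmax over a box, the slabs are intervals. The problem of Berrada et al. (2021) is therefore solved to any fixed relative accuracy, for bounded $D$, in time linear in $K$.

## 6 LIMITS ON TIGHTNESS

### 6.1 Dependence on the Accuracy

The bounds of Wei et al. (2023) are nonlinear, and one might hope that nonlinear constraints remove the power of $1/\delta$ from Theorem 1. Say that a set *uses $m$ small cones* if it is a linear image of an affine slice of a product of $m$ closed convex cones of dimension at most three. This covers linear, second-order, power and exponential cone programs.

**Theorem 3.** *There is $\gamma>0$ such that, for all sufficiently small $\delta$, some box with $K=O(\log^2(1/\delta))$ and widths at most 1 has the following property. Let $L^*$ be the convex envelope of $p_1$ on the box. If $L^*-\delta\le L\le p_1$ and the epigraph of $L$ uses $m$ small cones, then $m\ge\delta^{-\gamma}$.*

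The hull gap of $p_1$ is at most 1, so the bound applies to $\delta$-optimal relaxations. It needs no complexity assumption.

### 6.2 Larger Blocks

Call a family of relaxations *efficient* if $L_c(\xi)$ and $U_c(\xi)$ can be computed in time polynomial in the size of the rational data and the number of bits requested.

**Theorem 4.** *Assume $\mathrm P\ne\mathrm{NP}$, and fix any bound $\Delta>0$ on the widths of the score intervals.*

*(a) No efficient family for the heads of Section 4 has a constant ratio below $\pi/2$.*

*(b) No efficient family for the maps $q\mapsto\mathrm{softmax}(Mq)$, $q\in[-1,1]^n$, has any constant ratio.*

## 7 CONCLUSION

The convex hull of an attention row, including the product with the values, can be approximated to any relative accuracy by an LP of size linear in the context length. Sharing values among many rows leaves only a constant-factor approximation, and perturbing the query rules out even that. These guarantees concern one block. They do not remove the loss from composing relaxations across layers. It remains to find the best exponent of $1/\delta$, to reduce the dependence on the score widths, and to obtain constants small enough for practical verification.

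## A PROOFS

### A.1 Proof of Lemma 1

Put $w=\operatorname{osc}f$. After changing $\ell$ by a constant, $f(\xi)=0$ and $|f|\le w$. For $t\in[0,1]^K$, let $\xi_j(t)=\xi_j+t_j(\chi_j-\xi_j)/D$. This point lies in $\mathcal X_j$ and has score $x_j+\alpha_jt_j$ with $|\alpha_j|\le1$. Define

$$
g(t)=\frac{Z(\xi(t))\,f(\xi(t))}{Z(\xi)} .
$$

Then $g(0)=0$ and $|g|\le ew$. Since $Zf=c\cdot\Psi-Z\ell$, the function $g$ is a sum of terms that each depend on at most two coordinates.

Let $\phi_j$ be the restriction of $g$ to the $j$th coordinate axis. Let $m_j=\max_{[0,1]}|\phi_j|$, attained at $\tau_j$. Because $f(\xi)=0$,

$$
\nabla f(\xi)\cdot(\chi-\xi)=D\sum_j\phi_j'(0).
$$

**One coordinate** The function $\phi_j$ lies in the span of $1,\tau,e^{\alpha_j\tau},\tau e^{\alpha_j\tau}$, so $e^{-\alpha_j\tau}\phi_j''(\tau)$ is affine. Second differences with step $1/6$ give a point of $[0,1/3]$ and a point of $[2/3,1]$ at which $|\phi_j''|\le144m_j$. Affine interpolation from these two points has coefficients of total absolute value at most 3 on $[0,1]$. Hence $|\phi_j''|\le432e\,m_j$ on $[0,1]$. Taylor's formula with step $1/24$ gives

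$$
|\phi_j'(0)|\le24m_j+9e\,m_j\le50m_j .
$$

**All coordinates** We use a standard symmetrization (cf. Nisan and Szegedy, 1994). Fix a set $I$ of tokens. Independently for $j\in I$, set $t_j=\tau_j$ with probability $\theta$, and set all other coordinates to zero. Then $q(\theta)=\mathbb E\,g(t)$ is a polynomial of degree at most two with $q(0)=0$. Therefore

$$
\Bigl|\sum_{j\in I}\phi_j(\tau_j)\Bigr|=|q'(0)|=|4q(1/2)-q(1)|\le5ew .
$$

Splitting the tokens by the sign of $\phi_j(\tau_j)$ gives $\sum_jm_j\le10ew$. The lemma follows because $500e<1400$. ∎

### A.2 Proof of Lemma 2

Assume $\rho>0$. Write $W=W(c)$, $Z=Z(\xi)$ and $Z^*=Z(\xi^*)\le Z$. The function

$$
B(\chi)=c\cdot\bigl(\Psi(\chi)-Z(\chi)F(\xi^*)\bigr)=Z(\chi)\,c\cdot\bigl(F(\chi)-F(\xi^*)\bigr)
$$

is a sum of single-token functions and vanishes at $\xi^*$. We must show that $|B(\xi)|\le224WZ^2/\rho$.

A *move* replaces the states of some tokens of $\xi^*$ by other admissible states. For a move $i$, let $\omega_i$ and $b_i$ be the resulting changes in $Z(\cdot)$ and $B$, and put $\gamma_i=b_i/(Z^*+\omega_i)$. For moves $i,i'$ on disjoint sets of tokens, the changes add. The mixed difference in (3) is then

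$$
\frac{b_i+b_{i'}}{Z^*+\omega_i+\omega_{i'}}-\gamma_i-\gamma_{i'}=-\frac{E_{ii'}}{Z^*+\omega_i+\omega_{i'}},\qquad E_{ii'}:=\gamma_i\omega_{i'}+\gamma_{i'}\omega_i .
$$

For all pairs used below, the denominator lies in $(0,Z+\rho/3]$. Thus (3) gives $|E_{ii'}|\le8WZ/3$.

**Auxiliary moves** Split the tokens $j\ge3$ into three classes by their residue modulo 3. For any class $T$, the ordering of the $r_j$ shows that each of $\{1\}\cup T$ and $\{2\}\cup T$ has total weight range at least

$$
r_2+r_5+r_8+\cdots\ge\bar r/3\ge\rho/3 .
$$

The total weight of such a set can take every value in an interval of length at least $\rho/3$. Hence the set supports a move with $|\omega|=\rho/6$.

**Tokens in a class** Let move 0 change one class from $\xi^*$ to $\xi$. Then $0\le\omega_0\le\rho$ and $Z^*+\omega_0\le Z$. Let $T',T''$ be the other two classes. Choose moves 1 and 2 on $\{1\}\cup T'$ and $\{2\}\cup T''$ with $|\omega_1|=|\omega_2|=\rho/6$. The identity

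$$
2\gamma_0\omega_1\omega_2=\omega_2E_{01}+\omega_1E_{02}-\omega_0E_{12}
$$

gives $|\gamma_0|\le(18/\rho^2)(4\rho/3)(8WZ/3)=64WZ/\rho$. Hence $|b_0|\le64WZ^2/\rho$.

**Tokens 1 and 2** Let move 0 change one of these tokens from $\xi^*$ to $\xi$, so that $\omega_0=0$. Choose move 1 on the other token together with a class, with $|\omega_1|=\rho/6$. Then $E_{01}=\gamma_0\omega_1$, so $|b_0|\le16WZ^2/\rho$.

These five moves together turn $\xi^*$ into $\xi$, and $3\cdot64+2\cdot16=224$. ∎

### A.3 Proof of Theorem 1

Fix $c$ and write $W=W(c)$. We first show that

$$
|c\cdot(\tilde F(\xi,k)-F(\xi))|\le\delta W/4. \tag{10}
$$

**Error from the scores** By (2), choose $f=c\cdot F-\ell$ with $\operatorname{osc}f=W$. The affine part cancels in the identity

$$
c\cdot\bigl(F(\xi')+\Lambda(\xi-\xi')-F(\xi)\bigr)=f(\xi')-f(\xi)+\nabla f(\xi^0)\cdot(\xi-\xi').
$$

By (4), $\xi'=\xi+(\zeta-\xi)/(G+1)$ for some $\zeta\in\mathcal X$. Lemma 1 bounds the derivative of $\tau\mapsto f(\xi+\tau(\zeta-\xi))$ by $1400DW/(1-\tau)$. Hence $|f(\xi')-f(\xi)|\le1400DW/G$.

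Applying Lemma 1 at $\xi^0$, toward $\xi$ and toward $\zeta$, bounds the last term by $2800DW/G$. The total is at most $4200\eta W$.

**Error from the sum** Write $Z=Z(\xi')$ and $\rho=\min\{\bar r,Z\}$. We have $S\le\rho$. Also $e^{-D}\bar r\le\rho$, because $e^{-D}r_j\le e^{l_j}$.

Rounding $s\in[0,r_\nu]$ down to the grid (5) loses at most $\eta_\nu(s+e^{-D}r_\nu)$. The nodes of a given height therefore lose at most $2\rho\eta_\nu$ in total. Summing over heights,

$$
0\le Z-\hat Z\le2\rho\eta\,(1+\pi^2/6)\le6\eta\rho .
$$

In particular, $\hat Z\ge Z/2$. By (6),

$$
\tilde F(\xi,k)-F(\xi')-\Lambda(\xi-\xi')=\frac{Z-\hat Z}{\hat Z}\bigl(F(\xi')-F(\xi^*)\bigr).
$$

Lemma 2 bounds this in direction $c$ by $12\cdot224\,\eta W=2688\eta W$. The two errors sum to at most $7000\eta W\le\delta W/4$, which proves (10).

**Soundness and tightness** Let $\tilde U_c$ and $\tilde W$ be the upper bound and gap defined by $\tilde{\mathcal H}$. Every input lies in some product of slabs. A convex combination of points of either graph can thus be transferred to the other with the same inputs and weights. By (10), $|\tilde U_c-U_c^*|\le\delta W/4$ everywhere, and likewise for the lower bounds. Hence $W/2\le\tilde W\le3W/2$.

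The upper bound of (7) is $U_c=\tilde U_c+\delta\tilde W/2$. Therefore

$$
U_c^*\le U_c\le U_c^*+\delta W .
$$

This holds for every $c$. So $\mathcal R$ contains the hull, and replacing $c$ by $-c$ gives the other half of (1).

**The linear program** Fix a nonempty branch. Call the level of a leaf, or the rounded value of an internal node, its *label*. Introduce a probability distribution $(z_{jk})_k$ on the levels of each token. For each internal node $\nu$, introduce a distribution $\mu_\nu$ on the pairs of labels of its children. Impose these linear constraints:

1. Each marginal of $\mu_\nu$ equals the distribution of that child's label, as determined by the child's own variables.
2. Tokens 1 and 2 and the root have the labels prescribed by the branch with probability one.
3. $\xi_j=\sum_k\xi_{jk}$, where $\xi_{jk}\in z_{jk}\mathcal X_{jk}$.

On the branch, (6) has the form $y^0+\sum_j(A_{jk_j}\xi_j+b_{jk_j})$. Set

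$$
y=y^0+\sum_{j,k}(A_{jk}\xi_{jk}+b_{jk}z_{jk}).
$$

Every point $(\xi,\tilde F(\xi,k))$ of the branch is feasible. Conversely, take a feasible solution and sample labels from the root downward, drawing each pair of children from $\mu_\nu$ conditioned on the label of $\nu$. By constraints 1 and 2, the resulting level vector lies in the branch and has marginals $z$. Place token $j$ at $\xi_{jk}/z_{jk}$ when its level is $k$. The expected input and the expected value of $\tilde F$ are then $\xi$ and $y$. So the system describes exactly the hull of the branch.

The grid (5) has $O(D/\eta_\nu)$ points. This is $O(Gh^2)$ at height $h$ and $O(G)$ at the root. The system for one branch therefore has size

$$
O(NG)+\sum_{h\ge1}O\bigl(K2^{-h}G^2h^4\bigr)=O(NG+KG^2),
$$

and there are $O(G^3)$ branches. The hull of a union of polytopes has an LP whose size is of the order of the sum of their sizes (Balas, 1998). Finally, (7) uses three copies of this LP. ∎

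### A.4 Proof of Corollary 1

Apply the construction to each row, using one tree for all rows. Cut each $\mathcal X_j$ into the at most $G^n$ intersections of its slabs. Let labels and branches be $n$-tuples. On a branch, the joint approximation is again a sum of single-token terms, affine on each cell. The LP of Appendix A.3 describes its hull. Since $\sum_h2^{-h}h^{4n}=(2n)^{O(n)}$, the size is as stated.

By (10), the bounds of this hull differ from those of the true joint hull by at most $\frac\delta4\sum_iW_i(c_i)$. Add to each output block the margin from (7) for that row. This widens each bound by an amount between $\frac\delta4\sum_iW_i(c_i)$ and $\frac{3\delta}4\sum_iW_i(c_i)$. ∎

### A.5 Proof of Theorem 2

Section 4 shows that (9) contains the graph. Fix a direction $c=(C,C')$ for $(P,Y)$, with hull gap $W$. Let $W_i$ be the hull gap of the scalar function $x_i\mapsto(C+C'V^{0\mathsf T})_i\cdot P_i$. Let $\beta^*$ be the maximum of the bilinear form $\beta(a,b)=\langle C',\mathcal B(ab^{\mathsf T})\rangle$ over the two cubes.

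Grothendieck's inequality states that $|\langle C',\mathcal B(M)\rangle|\le K_{\mathrm G}\beta^*$ for all $M\in\mathcal M$ (see Alon and Naor, 2006). The gap of (9) is thus at most

$$
(1+2\delta)\sum_iW_i+2\kappa K_{\mathrm G}\beta^* .
$$

It suffices to show that $\sum_iW_i\le W$ and $2\beta^*\le W$.

For the first, restrict a minimizer in (2) to $V=V^0$. It becomes a sum of functions of separate rows. Their oscillations add, and the $i$th is at least $W_i$.

For the second, let $(a,b)$ attain $\beta^*$, and write $\beta(a,b)=\sum_i\beta_i$ by rows. Each $\beta_i$ is nonnegative, since the sign of row $a_i$ can be reversed. By (8), the mixed difference over the four inputs $(\pm a,\pm b)$ equals

$$
2\sum_i\bigl(\theta_i(a)+\theta_i(-a)\bigr)\beta_i .
$$

Since $1/\theta_i(a)+1/\theta_i(-a)=2$, each bracket is at least 2. Now (3) gives $4\beta^*\le2W$. ∎

### A.6 Proof of Corollary 2

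For each branch, optimize each single-token term of $c\cdot\tilde F-a\cdot\xi$ over each slab. Combine the results by dynamic programming on the tree. By the counts in Appendix A.3, this finds the extreme values $\tilde h^\pm$ at the stated cost.

Put $w=h^+-h^-$ and $\tilde w=\tilde h^+-\tilde h^-$. By (2) and (10), $|\tilde h^\pm-h^\pm|\le\delta w/4$, so $w/2\le\tilde w\le3w/2$. Take $b^\pm=\tilde h^\pm\pm\delta\tilde w/2$. ∎

### A.7 Proof of Theorem 3

Consider the complete graph on $\{0,\dots,n-1\}$, with $n$ even and large. For a vertex set $I$ of odd size and a perfect matching $M$, let $A_{I,M}=|\partial I\cap M|-1$, where $\partial I$ is the set of edges leaving $I$. We use the following strengthening by Braun and Pokutta (2015) of the theorem of Rothvoss (2017): *for fixed $0<\varepsilon<1$, the matrix with entries $A_{I,M}+\varepsilon$ has nonnegative rank $2^{\Omega(n)}$.*

**The box** Put $Q=n^22^n$ and $T=Qn/2+2^n-1$. Give an edge $j=\{v,v'\}$ the weight $a_j=Q+2^v+2^{v'}$.

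A zero-one vector $z$ satisfies $a\cdot z=T$ exactly when it is a perfect matching. Indeed, the multiples of $Q$ force $n/2$ edges, and $n$ powers of two can sum to $2^n-1$ only if they are distinct.

Fix $x_1=0$. Give each edge $j$ a further coordinate $x_j=\log(a_j/T)+z_j\log2$, with $z_j\in[0,1]$. Then $p_1=1/Z$, where $Z=1+\sum_j2^{z_j}a_j/T\le n^2$. Put $Z_1=2+\sum_ja_j/T\le n^2$, and define the affine function

$$
\varphi(x,t)=Z_1^2t-Z_1+a\cdot z/T-1 .
$$

Let $E=\sum_j(1+z_j-2^{z_j})a_j/T\ge0$. Then $a\cdot z/T-1=Z-Z_1+E$, so

$$
\varphi(x,p_1(x))=E+(Z-Z_1)^2/Z .
$$

This is nonnegative and vanishes at perfect matchings.

**Valid inequalities** We claim that for every odd $I$,

$$
\psi_I(x,t):=\sum_{j\in\partial I}z_j-1+T^3\varphi(x,t)\ge0\qquad\text{at }t=p_1(x).
$$

This is clear if $\varphi\ge T^{-3}$. Otherwise, round $z$ to a nearest zero-one vector $\bar z$. Concavity gives $1+s-2^s\ge\min\{s,1-s\}/6$ on $[0,1]$, so $\sum_j|z_j-\bar z_j|\,a_j/T\le6E$. Hence

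$$
|a\cdot\bar z/T-1|\le7E+|Z-Z_1|\le7T^{-3}+nT^{-3/2}<1/T .
$$

Thus $\bar z$ is a perfect matching and uses an edge of $\partial I$. The claim follows from $\|z-\bar z\|_1\le6TE\le T^3\varphi$.

The claim describes an affine lower bound on $p_1$, so it also holds at $t=L^*(x)$. If $\delta\le2^{-4n}$ and $n$ is large, then $T^3Z_1^2\delta\le1/4$. So $\psi_I+1/4\ge0$ on the epigraph of $L$. That epigraph contains the point $(x,p_1(x))$ of each perfect matching $M$, where $\psi_I=A_{I,M}$.

**Factorization** Replace the product of cones by its smallest face containing the affine slice. This face is again a product of cones of dimension at most three, and the slice meets its relative interior. Conic duality then gives, as in Gouveia et al. (2013),

$$
A+\tfrac14=\sum_{i=0}^mA_i ,
$$

where constants are added entrywise. Each $A_i$ is nonnegative, has rank at most three, and has entries at most $n$.

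Fix $i$ and choose a row basis of $A_i$ of maximum volume. This gives $(A_i)_{I,M}=\alpha_I\cdot\beta_M$ with $\alpha_I\in[-1,1]^3$ and $\beta_M\in[0,n]^3$. Put $\sigma=1/(4m+4)$ and $h=\sigma/(3n)$. Round $\alpha_I$ up to $\hat\alpha_I\in h\mathbb Z^3$. Then

$$
\alpha_I\cdot\beta_M+\sigma=\hat\alpha_I\cdot\beta_M+(\alpha_I-\hat\alpha_I+h\mathbf1)\cdot\beta_M+(\sigma-h\mathbf1\cdot\beta_M).
$$

The first term is a nonnegative matrix with $O(h^{-3})$ distinct rows. The other two have nonnegative ranks at most 3 and 1.

Summing over $i$, the matrix $A+\frac12$ has nonnegative rank $O(n^3m^4)$. Hence $m\ge2^{\Omega(n)}$. Take $n$ to be the largest even integer with $\delta\le2^{-4n}$, and note that $K=1+\binom n2$. ∎

### A.8 Proof of Theorem 4

Fix a rational $\epsilon$ with $0<6\epsilon\le\Delta$.

**(a)** It is NP-hard to approximate $\|A\|=\max_{a,b\in[-1,1]^n}a^{\mathsf T}Ab$ within any constant factor below $\pi/2$ (Briët et al., 2017).

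Take two tokens. Row $i$ has scores $(x_i,0)$ with $|x_i|\le\epsilon$, and the two values are $b\in[-1,1]^n$ and $0$. Put $\tau=\frac12\tanh(\epsilon/2)$ and $a_i=\tanh(x_i/2)/\tanh(\epsilon/2)$. Then

$$
(PV)_{ik}=b_k/2+\tau a_ib_k .
$$

In direction $A$, (2) gives $W\le2\tau\|A\|$. Averaging opposite inputs gives $U^*(0)\ge\tau\|A\|$ and $L^*(0)\le-\tau\|A\|$. A relaxation of ratio $\alpha$ therefore satisfies

$$
\|A\|\le\frac{U(0)-L(0)}{2\tau}\le\alpha\|A\| ,
$$

which proves (a).

This example also gives the claim about separate hulls in Section 4, which parallels the bilinear gaps of Boland et al. (2017). Let $A$ be a Hadamard matrix, so that $W\le2\tau n^{3/2}$. At the zero input, the hull of row $i$ contains both outputs $\pm\tau A_i$. The separate hulls thus have gap at least $2\tau n^2$.

**(b)** Let $g(q)=\frac1m\sum_{t=1}^m\sigma_t\prod_{i\in I_t}q_i$, with $\sigma_t=\pm1$ and $|I_t|=3$. Let $g^*$ be its maximum over $\{\pm1\}^n$. For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish $g^*\ge1-\varepsilon$ from $g^*\le\varepsilon$ (Håstad, 2001). Since $g$ is odd and multilinear, $|g|\le g^*$ on $[-1,1]^n$.

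For each $t$ and each $s\in\{\pm1\}^{I_t}$, create a token with score $\epsilon\sum_{i\in I_t}s_iq_i$ and output coefficient $\sigma_t\prod_is_i$. Then

$$
f(q):=c\cdot\mathrm{softmax}(Mq)=\frac{\sum_t\sigma_t\prod_{i\in I_t}\sinh(\epsilon q_i)}{\sum_t\prod_{i\in I_t}\cosh(\epsilon q_i)} .
$$

Hence $|f|\le g^*\sinh^3\epsilon$ on the cube, and $f=g\tanh^3\epsilon$ at its vertices.

Let $q^*$ attain $g^*$. Choose $q^*$ with probability $1/3$, and otherwise choose independent signs with mean $-q^*/2$. This distribution has mean zero, and $\mathbb E\,g=(\frac13-\frac1{12})g^*=g^*/4$. Also $L(0)\le f(0)=0$. A relaxation of ratio $\alpha$ therefore satisfies

$$
\tfrac14\,g^*\tanh^3\epsilon\;\le\;U(0)-L(0)\;\le\;2\alpha\,g^*\sinh^3\epsilon .
$$

An efficient family with constant $\alpha$ would approximate $g^*$ within a constant factor, which is NP-hard. ∎
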